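\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\LG}{\mathbf{L}_{\mathrm{G}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}_n}

\begin{document}

\title{A Short Convergence Proof for Network Linear\\ Equation Solvers with Scalarized Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of agents can solve a linear equation in many unknowns while every message is a single real number. Wang, Ren, Yuan and Shi established this for a continuous-time flow and for its Euler discretization, assuming a connected undirected graph, a unique exact solution, and a persistently exciting unit compression vector. In this paper, we give one short, self-contained proof of linear convergence for both solvers. It works directly with the Euclidean error and rests on the triangle and Cauchy--Schwarz inequalities. No change of coordinates, observability theory or composite Lyapunov function is needed. For the flow, we obtain a strictly better rate bound for the squared error. For the discrete-time solver, we obtain an explicit rate under an explicit stepsize condition that cannot be relaxed in general. A two-node example shows that the earlier continuous-time rate, although printed for the error itself, has to be read as a rate for its square.
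\end{abstract}

\begin{IEEEkeywords}
Network linear equation; Scalar communication; Persistent excitation; Linear convergence
\end{IEEEkeywords}

\section{Introduction}

Many estimation and control tasks in multi-agent systems come down to a linear equation whose rows are stored at different nodes. A standard distributed approach is the ``consensus + projection'' flow \cite{SAH}, in which every node moves its estimate toward those of its neighbors and toward the solution set of its own row. Each message then has as many entries as there are unknowns, which is costly for large problems.

Wang, Ren, Yuan and Shi \cite{WRYS} reduced each message to a scalar, namely the inner product of the estimate with a common time-varying compression vector. Their main results \cite[Theorems 3 and 4]{WRYS} give linear convergence in continuous and in discrete time under a persistent excitation (PE) condition. Both proofs split the dynamics into coupled disagreement and average subsystems. For the flow, a block matrix is then bounded by tuning a free parameter, and a stability lemma is invoked whose proof is referred to the literature. For the iteration, the argument passes through two observability Gramians, an auxiliary system, the invariance of observability under output feedback, and a weighted sum of two Lyapunov functions. The recent monograph \cite[Theorem 6.4]{WS} treats the flow by the same splitting.

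Gradient systems under PE have long been studied in adaptive filtering and identification, both in continuous time \cite{SM,Anderson,LP} and in discrete time \cite{WM}. The two settings are combined in \cite{SMLS} by means of hybrid time domains and uniform observability, with the discrete-time gradient matrices bounded in norm by one. For uncompressed distributed estimators, the whole network error is viewed as one gradient system in \cite{LRMS}, which is then analyzed by output injection and a Gramian-based Lyapunov function.

In this paper, we prove both main results of \cite{WRYS} by a single argument, under the same assumptions and without invoking any stability theorem. Over one excitation window, we compare the error with its value at the start of the window, in the seminorm that measures dissipated energy. The starting value has a large seminorm, by PE and a short geometric lemma. The error can move away from that value only by dissipating energy. One triangle inequality then shows that a fixed fraction of the energy is lost in every window. The flow and the iteration differ in a single line of this argument. The proof also improves the rate bound for the flow and gives a simple stepsize range for the iteration. One correction is necessary: a square is missing from the printed statement of \cite[Theorem 3]{WRYS}, and we prove that theorem with the square restored (see Remark~\ref{rem:square}).

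Comparing a trajectory with its frozen initial value is a classical idea from the adaptive literature above, and we do not claim it as new. In particular, the form of our contraction factor is the one that \cite{WRYS} derives from \cite[Lemma 5]{LP}, and one notation for sums and integrals is also used in \cite{SMLS}. Lower bounds for a Laplacian plus local data terms appear, with other constants and proofs, in \cite{EXTRA,WRYS,LRMS}. Ours uses the symmetry of the angle between two lines, a device familiar from the study of oblique projections \cite{Szyld}. The contribution of this paper is the short, complete proof that these ingredients allow, together with the resulting constants.

\emph{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\one$ for the all-ones vector, $\Ib$ for an identity matrix, and $\otimes$ for the Kronecker product. Symmetric matrices are compared in the positive semidefinite order $\succeq$.

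\section{Problem Definition}

Consider $n\geq2$ nodes, where node $i$ knows one equation $\Hb_i^\top\vb=b_i$ in the unknown $\vb\in\mathbb{R}^m$. Stacking the rows gives
\begin{equation}\label{eq:LAE}
\Hb\vb=\bb,\qquad \Hb\in\mathbb{R}^{n\times m},\quad \bb\in\mathbb{R}^n .
\end{equation}

\begin{assumption}\label{ass:sol}
$\operatorname{rank}(\Hb)=\operatorname{rank}([\Hb\ \bb])=m$.
\end{assumption}

Thus \eqref{eq:LAE} has exactly one solution $\vb^\ast$, and the constants
\[
\rho_m=\tfrac1n\lambda_{\min}(\Hb^\top\Hb),\qquad h_M=\max_i\|\Hb_i\|
\]
are positive.

Throughout, the nodes communicate over a connected undirected graph with weights $a_{ij}=a_{ji}\geq0$, positive exactly on the edges. Its Laplacian $\LG$ has eigenvalues $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_n$. Node $i$ keeps an estimate $\xb_i\in\mathbb{R}^m$ and transmits only $y_i=\Cb^\top\xb_i\in\mathbb{R}$. As in \cite{WRYS}, the compression vector $\Cb\in\mathbb{R}^m$ has unit norm at all times and, in continuous time, is piecewise continuous. The stack of the $\xb_i$ is denoted by $\xb\in\mathbb{R}^{mn}$.

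\noindent{\bf Problem.} Show that the solvers of \cite{WRYS}, recalled in Section~\ref{sec:main}, drive $\xb$ to $\one\otimes\vb^\ast$ at an explicit linear rate.

\section{Consensus with Scalar Communication}

Both solvers couple the nodes through the compressed consensus term $\sum_j a_{ij}\Cb(y_j-y_i)$, whose stacked form is $-(\LG\otimes\Cb\Cb^\top)\xb$. At a given instant, this term detects disagreement in one direction only. The PE condition makes up for this over time.

\begin{assumption}\label{ass:PE}
For some $\alpha,T>0$ and all $t\geq t_0$,
\[
\int_t^{t+T}\Cb(\tau)\Cb^\top(\tau)\,d\tau\succeq\alpha\Ib_m .
\]
\end{assumption}

We call the vectors $\one\otimes\vb$ \emph{consensus vectors}, and let $\Pb=\frac1n\one\one^\top\otimes\Ib_m$ be the orthogonal projection onto them. Kronecker products of positive semidefinite matrices are positive semidefinite, so Assumption~\ref{ass:PE} gives
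\begin{equation}\label{eq:cons}
\int_t^{t+T}\LG\otimes\Cb\Cb^\top\succeq\alpha\,\LG\otimes\Ib_m\succeq\lambda_2\alpha(\Ib-\Pb).
\end{equation}
This is the only use of PE. In particular, we do not need to prove first that the consensus dynamics converge on their own.

\section{Main Results}\label{sec:main}

In this section, we state the two convergence theorems. Their common proof is given in the Appendix.

\subsection{Continuous-Time Solver}

For $s>0$, the flow of \cite{WRYS} is
\begin{equation}\label{eq:flow}
\dot\xb_i=\sum_{j=1}^n a_{ij}\Cb(t)(y_j-y_i)-s\Hb_i(\Hb_i^\top\xb_i-b_i).
\end{equation}
The rate given in \cite[Theorem 3]{WRYS} is
\begin{equation}\label{eq:gf}
\gamma_f=\Big(1-\frac{2\bar\alpha}{(1+(\lambda_n+2sh_M^2)T)^2}\Big)^{1/T},
\end{equation}
where $\bar\alpha$ is the smaller root of
\begin{equation}\label{eq:p}
p(r)=r^2-\big(\lambda_2\alpha+(h_M^2+\rho_m)sT\big)r+\lambda_2\alpha\rho_m sT .
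\end{equation}

\begin{theorem}\label{thm:ct}
Suppose that Assumptions \ref{ass:sol} and \ref{ass:PE} hold and $s>0$. Then every solution of \eqref{eq:flow} satisfies
\[
\|\xb(t)-\one\otimes\vb^\ast\|^2\leq2\gamma_c^{\,t-t_0}\|\xb(t_0)-\one\otimes\vb^\ast\|^2
\]
for $t\geq t_0$, where
\begin{align*}
\gamma_c&=\Big(1-\frac{2\mu_c}{(1+M_cT)^2}\Big)^{1/T},\\
M_c&=\lambda_n+sh_M^2,\qquad
\mu_c=\rho_m\Big(\frac1{sT}+\frac{h_M^2}{\lambda_2\alpha}\Big)^{-1}.
\end{align*}
Moreover, $0<\gamma_c<\gamma_f<1$.
\end{theorem}

\begin{remark}\label{rem:square}
The bound $\mathcal{O}(\gamma_f^t)$ is printed in \cite[Theorem 3]{WRYS} for the norm of the error. The proof there takes $\gamma_f$ from \cite[Lemma 1]{WRYS}, which bounds the squared norm. (That lemma also dictates our reading \eqref{eq:gf} of an unmatched parenthesis in the printed formula.) Section~\ref{sec:ex} shows that the statement without the square is false. Theorem~\ref{thm:ct} implies the statement with the square.
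\end{remark}

\subsection{Discrete-Time Solver}

In discrete time, excitation is measured by a sum.

\begin{assumption}\label{ass:PEd}
For some $\alpha_d>0$, some integer $K\geq m$, and all $k\geq0$,
\[
\sum_{j=k}^{k+K-1}\Cb[j]\Cb^\top[j]\succeq\alpha_d\Ib_m .
\]
\end{assumption}

With stepsizes $h,s>0$, the iteration of \cite{WRYS} is
\begin{equation}\label{eq:iter}
\begin{aligned}
\xb_i[k+1]={}&\xb_i[k]+h\sum_{j=1}^n a_{ij}\Cb[k]\big(y_j[k]-y_i[k]\big)\\
&-s\Hb_i\big(\Hb_i^\top\xb_i[k]-b_i\big).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:dt}
Suppose that Assumptions \ref{ass:sol} and \ref{ass:PEd} hold, and let
\[
0<h<\frac2{\lambda_n},\qquad 0<s<s^\ast:=\frac{2-h\lambda_n}{h_M^2}.
\]
Then every solution of \eqref{eq:iter} satisfies
\[
\|\xb[k]-\one\otimes\vb^\ast\|^2\leq2\gamma_d^{\,k}\|\xb[0]-\one\otimes\vb^\ast\|^2
\]
for $k\geq0$, where
\begin{align*}
\gamma_d&=\Big(1-\frac{(2-M_d)\mu_d}{(1+M_dK)^2}\Big)^{1/K}\in(0,1),\\
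M_d&=h\lambda_n+sh_M^2,\qquad
\mu_d=\rho_m\Big(\frac1{sK}+\frac{h_M^2}{h\lambda_2\alpha_d}\Big)^{-1}.
\end{align*}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:dt} contains \cite[Theorem 4]{WRYS}, which asserts that some $s^\ast>0$ and $\gamma_d\in(0,1)$ exist. In the proof given there, the projection term perturbs the consensus dynamics, so the threshold depends on an unquantified Gramian bound. Here that term counts as part of the dissipation. This removes the cross terms from the analysis and makes $s^\ast$ independent of the compression vector.
\end{remark}

\section{Examples}\label{sec:ex}

In this section, we test the statements on a network that can be solved by hand. Take two nodes joined by an edge of weight one, with $m=1$, $\Hb_1=\Hb_2=1$, $\bb=0$ and $\Cb\equiv1$. Then $\vb^\ast=0$, $\lambda_2=\lambda_n=2$ and $\rho_m=h_M=1$. All three assumptions hold, with $\alpha=T$ for any $T>0$ and with $\alpha_d=K=1$.

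We first consider the flow with $s=3/4$ and $T=1/35$. The roots of \eqref{eq:p} are $T/2$ and $3T$, so
\[
\gamma_f=(1-T/1.21)^{1/T}\leq\exp(-1/1.21)<\exp(-4/5).
\]
The solution $\xb(t)=\exp(-3t/4)[1,1]^\top$ is therefore not $\mathcal{O}(\gamma_f^t)$. Hence the square discussed in Remark~\ref{rem:square} is necessary.

We next consider the iteration with any $h\in(0,1)$. It has the solution $\xb[k]=(1-2h-s)^k[1,-1]^\top$, which does not tend to zero when $s\geq2-2h=s^\ast$. Hence the threshold in Theorem~\ref{thm:dt} cannot be raised in general.

\section{Conclusions}

Under the assumptions of \cite{WRYS}, linear convergence of both scalarized solvers follows from one comparison over an excitation window. The argument gives a better rate bound for the squared error of the flow, and it covers the iteration for all positive stepsizes with $h\lambda_n+sh_M^2<2$. It relies on the symmetry of the Laplacian and on the existence of an exact solution, so directed graphs and least-squares problems are not addressed.

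\appendix

\subsection{A geometric lemma}

Let $\Db=\operatorname{blkdiag}(\Hb_1^\top,\dots,\Hb_n^\top)\in\mathbb{R}^{n\times mn}$, so that $\|\Db\|=h_M$. A consensus vector $\wb=\one\otimes\vb$ satisfies $\|\Db\wb\|=\|\Hb\vb\|\geq\sqrt{\rho_m}\|\wb\|$. In particular, $\rho_m\leq h_M^2$.

\begin{lemma}\label{lem}
For every $\ub\in\mathbb{R}^{mn}$,
\[
\sqrt{\rho_m}\,\|\ub\|\leq\|\Db\ub\|+h_M\|\ub-\Pb\ub\|.
\]
\end{lemma}

\begin{proof}
We may take $\|\ub\|=1$. Write $\Pb\ub=c\wb$, where $\wb$ is a unit consensus vector and $c=\ub^\top\wb\in[0,1]$. Both $\wb-c\ub$ and $\ub-c\wb$ have squared length $1-c^2$. Hence
\begin{align*}
\sqrt{\rho_m}\leq\|\Db\wb\|&\leq c\|\Db\ub\|+h_M\|\wb-c\ub\|\\
&\leq\|\Db\ub\|+h_M\|\ub-\Pb\ub\|.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorems \ref{thm:ct} and \ref{thm:dt}}

For the flow, put $h=1$ and $(M,\mu,\kappa)=(M_c,\mu_c,2)$. For the iteration, put $(T,\alpha,t_0)=(K,\alpha_d,0)$ and $(M,\mu,\kappa)=(M_d,\mu_d,2-M_d)$, so that $\kappa>0$ because $s<s^\ast$. In that case all times are integers and $\int_t^\tau$ stands for the sum over $t,\dots,\tau-1$. With this convention, \eqref{eq:cons} holds for both solvers.

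Since $\LG\one=0$ and $\Hb_i^\top\vb^\ast=b_i$, the error $\eb=\xb-\one\otimes\vb^\ast$ has derivative, respectively forward difference, equal to $-\Ab\eb$, where
\[
\Ab=h\,\LG\otimes\Cb\Cb^\top+s\Db^\top\Db .
\]
This matrix is symmetric with $0\preceq\Ab\preceq M\Ib$, and so
\begin{equation}\label{eq:A2}
\|\Ab\eb\|^2\leq M\,\eb^\top\Ab\eb .
\end{equation}
Fix $t\geq t_0$, and regard $\ub=\eb(t)$ as a constant function of time. On functions over the window from $t$ to $t+T$, define the seminorm
\[
N(\fb)=\Big(\int_t^{t+T}\fb^\top\Ab\fb\Big)^{1/2}.
\]

\emph{Dissipation.} Along the flow, $\|\eb\|^2$ has derivative $-2\eb^\top\Ab\eb$. Along the iteration, its increment is $-2\eb^\top\Ab\eb+\|\Ab\eb\|^2\leq-\kappa\,\eb^\top\Ab\eb$, by \eqref{eq:A2}. In both cases $\|\eb\|$ is nonincreasing, and
\begin{equation}\label{eq:diss}
\|\eb(t+T)\|^2\leq\|\ub\|^2-\kappa N(\eb)^2 .
\end{equation}

\emph{Excitation.} By \eqref{eq:cons}, and then by the Cauchy--Schwarz inequality applied to the right side of Lemma~\ref{lem},
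\begin{equation}\label{eq:exc}
N(\ub)^2\geq sT\|\Db\ub\|^2+h\lambda_2\alpha\|\ub-\Pb\ub\|^2\geq\mu\|\ub\|^2 .
\end{equation}

\emph{Drift.} For $\tau$ in the window, $\ub-\eb(\tau)=\int_t^\tau\Ab\eb$. The Cauchy--Schwarz inequality and \eqref{eq:A2} give $\|\ub-\eb(\tau)\|^2\leq MT\,N(\eb)^2$, whence
\begin{equation}\label{eq:drift}
N(\ub-\eb)^2\leq M\int_t^{t+T}\|\ub-\eb\|^2\leq(MT)^2N(\eb)^2 .
\end{equation}

By \eqref{eq:exc}, the triangle inequality and \eqref{eq:drift},
\[
\sqrt\mu\,\|\ub\|\leq N(\eb)+N(\ub-\eb)\leq(1+MT)N(\eb).
\]
Inserting this in \eqref{eq:diss} yields
\[
\|\eb(t+T)\|^2\leq q\|\eb(t)\|^2,\qquad q=1-\frac{\kappa\mu}{(1+MT)^2}.
\]
Here $\frac12\leq q<1$, because $0<\kappa\leq2$ and $0<\mu<\rho_m sT\leq MT$. As $\|\eb\|$ is nonincreasing, it follows that
\[
\|\eb(t)\|^2\leq q^{\lfloor(t-t_0)/T\rfloor}\|\eb(t_0)\|^2\leq2q^{(t-t_0)/T}\|\eb(t_0)\|^2,
\]
which is the error bound in both theorems.

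It remains to compare $\gamma_c$ with $\gamma_f$. Since $\mu_c(\lambda_2\alpha+h_M^2sT)=\lambda_2\alpha\rho_m sT$, substitution in \eqref{eq:p} gives
\[
p(\mu_c)=\mu_c(\mu_c-\rho_m sT)<0<p(0).
\]
Thus $0<\bar\alpha<\mu_c$. Together with $M_c<\lambda_n+2sh_M^2$, this shows that $\gamma_c<\gamma_f<1$. \hfill$\square$

\begin{thebibliography}{11}

\bibitem{SAH}
G. Shi, B. D. O. Anderson, and U. Helmke, ``Network flows that solve linear equations,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 6, pp. 2659--2674, 2017.

\bibitem{WRYS}
L. Wang, Z. Ren, D. Yuan, and G. Shi, ``Distributed solvers for network linear equations with scalarized compression,'' arXiv:2401.06332, 2024.

\bibitem{WS}
L. Wang and G. Shi, ``Distributed flow computing,'' arXiv:2612.34330, 2026.

\bibitem{SM}
M. M. Sondhi and D. Mitra, ``New results on the performance of a well-known class of adaptive filters,'' \emph{Proc. IEEE}, vol. 64, no. 11, pp. 1583--1597, 1976.

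\bibitem{Anderson}
B. D. O. Anderson, ``Exponential stability of linear equations arising in adaptive identification,'' \emph{IEEE Trans. Autom. Control}, vol. 22, no. 1, pp. 83--88, 1977.

\bibitem{LP}
A. Lor\'ia and E. Panteley, ``Uniform exponential stability of linear time-varying systems: Revisited,'' \emph{Syst. Control Lett.}, vol. 47, no. 1, pp. 13--24, 2002.

\bibitem{WM}
A. Weiss and D. Mitra, ``Digital adaptive filters: Conditions for convergence, rates of convergence, effects of noise and errors arising from the implementation,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 6, pp. 637--652, 1979.

\bibitem{SMLS}
A. Saoud, M. Maghenem, A. Lor\'ia, and R. G. Sanfelice, ``Hybrid persistency of excitation in adaptive estimation for hybrid systems,'' arXiv:2301.05741, 2023.

\bibitem{LRMS}
N. Lorenz-Meyer, J. G. Rueda-Escobedo, J. A. Moreno, and J. Schiffer, ``A robust consensus + innovations-based distributed parameter estimator,'' arXiv:2401.14158, 2024.

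\bibitem{EXTRA}
W. Shi, Q. Ling, G. Wu, and W. Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol. 25, no. 2, pp. 944--966, 2015.

\bibitem{Szyld}
D. B. Szyld, ``The many proofs of an identity on the norm of oblique projections,'' \emph{Numer. Algorithms}, vol. 42, pp. 309--323, 2006.

\end{thebibliography}

\end{document}
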